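# Phase Transitions of the Marginal and Joint Maximum Likelihood Estimates in $p$-Spin Ising Models on Random Regular Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Son and Bhattacharya found the limiting distributions of the marginal maximum likelihood (ML) estimates in the $p$-spin Curie–Weiss model, $p\ge3$. We extend their theorems from the complete hypergraph to random $d$-regular hypergraphs, where $d\ge 3$ may be fixed or may grow at any rate. All temperatures and fields are covered, except that negative fields for odd $p$ require a large degree. For fixed $d$, the mixture weights at a critical point are determined by the short cycles of the hypergraph. We also resolve the point mass in the two-phase mixtures, which splits into two pieces at distance of order $(\log N)/N$ from the true parameter. Finally, we obtain the limit laws of the joint ML estimate of the inverse temperature and the field for fixed $d$, and show that for growing degrees consistent joint estimation near regular points is possible exactly when $d=o(N)$.

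## 1. Introduction

In a $p$-spin Ising model, binary variables sit on the vertices of a $p$-uniform hypergraph and interact through its hyperedges. Such models describe multi-body forces in magnets and group effects in network data. In the second setting the system is usually observed only once, and the inverse temperature $\beta$ and the field $h$ must be recovered from one configuration. Rates of estimation are known in considerable generality through the pseudolikelihood [7, 15, 19, 20], and Deb [10] has proved central limit theorems for it. Limit laws for the ML estimates need more, namely ratios of partition functions up to a factor $1+o(1)$.

Comets and Gidas [9] obtained these laws in the 2-spin Curie–Weiss model. Mukherjee, Son and Bhattacharya [21] treated $p\ge3$, with one of the two parameters known. They found Gaussian limits at *regular* points, non-Gaussian limits at rate $N^{3/4}$ at *special* points, and mixtures of half-normal laws and a point mass at *critical* points. Can and Röllin [5] extended the analysis to general mean-field Hamiltonians. The cubic model is treated in [4] and the tensor Potts model in [2]. In all these works the Hamiltonian is a function of the empirical distribution of the spins. For $p=2$ there are also results on dense regular graphs [24] and inhomogeneous random graphs [18].

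Here we allow the hypergraph to be sparse, down to degree three. Fix $p\ge3$, let $d\ge3$, and suppose $M=Nd/p$ is an integer. Give each of $N$ vertices $d$ half-edges and each of $M$ hyperedges $p$ slots. The hypergraph $\mathcal G_N$ is a uniformly random bijection between half-edges and slots. For $\sigma\in\{-1,1\}^N$, let $\sigma_e\in\{-1,1\}^p$ be the word of spins in the slots of $e$. With $\Pi(s)=s_1\cdots s_p$, put
$$T_N=\frac1M\sum_e\Pi(\sigma_e),\qquad \bar\sigma_N=\frac1N\sum_{i=1}^N\sigma_i,\qquad S_N=(T_N,\bar\sigma_N).$$
The statistician knows $\mathcal G_N$ and observes one sample from
$$\mathbb P_\eta(\sigma)=\frac{\exp\{N(\beta T_N+h\bar\sigma_N)\}}{2^NZ_N(\eta)},\qquad \eta=(\beta,h)\in\Theta=[0,\infty)\times\mathbb R. \tag{1.1}$$
We also allow $d=\infty$, which means $T_N=\bar\sigma_N^{\,p}$. This is exactly the model of [21]. Our findings are as follows.

- The three types of limit law in [21] extend to fixed and growing degrees (Theorems 2.1 and 2.2). For fixed $d$ the phase diagram moves, the mixture weights depend on Poisson cycle counts, and the region where the estimate of $\beta$ is inconsistent disappears.
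- The point mass at a two-phase critical point consists of two pieces, located at distance of order $(\log N)/N$ from the truth, each with explicit fluctuations of order $1/N$ (Theorem 2.3). This sharpens [21] in its own model.
- For fixed $d$, both parameters can be estimated together, which is impossible in [21]. We find the limit law of the joint ML estimate at regular, special and critical points (Theorem 2.4). For growing $d$, the joint rate at regular points is $\sqrt{N/d}$, and consistent estimation becomes impossible once $d$ is of order $N$ (Theorem 2.5).

For even $p$ these results hold on all of $\Theta$, for every $d\ge3$. For odd $p$ they hold for every $d\ge3$ when $h\ge0$, and for $d\ge d_0(p,\eta)$ when $h<0$. Remark A.1 shows that the underlying free energy formula is false without some restriction of this kind.

### 1.1. Related Work on Random Regular Graphs

Diluted $p$-spin ferromagnets were studied non-rigorously in [12]. For pair interactions, Prodromidis and Sly [22] proved the quartic law for the critical magnetization on random regular graphs. Helmuth, Jenssen and Perkins [16] showed that short cycles determine the phase weights in the random cluster model with large cluster weight; see also [11].

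We use the small subgraph conditioning method [17, 23]. Its main input is a second moment estimate that is valid at every temperature. For pair interactions such estimates follow from the multiplicativity of matrix norms [13, 14]. We adapt that idea to hyperedges by combining a symmetrization with the entropy form of Brascamp–Lieb inequalities [6] and its standard tensorization. The passage from the sufficient statistic to the marginal estimates follows the monotonicity argument of [21].

### 1.2. Organization

Section 2 states the results, and Section 3 derives them from an expansion of the partition function. Section 4 gives a joint confidence region. The expansion is proved in Appendix A, and the variational function is analyzed in Appendix B.

## 2. Main Results

Let $\hat h_N$ be the ML estimate of $h$ when $\beta$ is known, and $\hat\beta_N$ the ML estimate of $\beta$ when $h$ is known. As in [21], they range over $[-\infty,\infty]$. The joint ML estimate over $\mathbb R^2$ is denoted by $\eta_N^*=(\beta_N^*,h_N^*)$.

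### 2.1. Preparations

Write $D$ for relative entropy and $\operatorname{Ent}$ for Shannon entropy. Let $\rho_m$ be the law on $\{-1,1\}$ with mean $m$, and let $I(m)=D(\rho_m\|\rho_0)$. Put
$$J=\beta p/d,\qquad \theta=\tanh J,\qquad \kappa=(d-1)(p-1),$$
so that $J=\theta=0$ when $d=\infty$. For $|m|<1$, define a law on $\{-1,1\}^p$ by $\mu_m(s)\propto\exp\{J\Pi(s)+a\sum_is_i\}$, where $a$ is the unique number for which each $s_i$ has mean $m$. The variational function is
$$H(m)=H_{\eta,d}(m)=\beta E_{\mu_m}\Pi-\frac dp\,D(\mu_m\|\rho_m^{\otimes p})+hm-I(m). \tag{2.1}$$
For $d=\infty$ the second term is omitted, and $H(m)=\beta m^p+hm-I(m)$ is the function in [21].

Let $t(m)=E_{\mu_m}\Pi$ and $\lambda(m)=\operatorname{Corr}_{\mu_m}(s_1,s_2)$. With $x=\tanh a$ we have $\mu_m(s)\propto(1+\theta\Pi(s))\prod_i(1+xs_i)$. Hence
$$m=\frac{x+\theta x^{p-1}}{1+\theta x^p},\qquad t(m)=\frac{\theta+x^p}{1+\theta x^p},\qquad \lambda(m)=\frac{\theta x^{p-2}(1-x^2)}{1-\theta^2x^{2p-2}}. \tag{2.2}$$
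We also need
$$v(m)=\frac pd\,\min_{c\in\mathbb R}\operatorname{Var}_{\mu_m}\Big(\Pi(s)-c\sum_is_i\Big), \tag{2.3}$$
which is positive for finite $d$ and zero for $d=\infty$.

**Definition 1** (following [21]). A point $\eta\in\Theta$ is *critical* for the degree $d$ if $H$ has more than one global maximizer. If $H$ has a unique global maximizer $m_*$, the point is *regular* when $H''(m_*)<0$ and *special* when $H''(m_*)=0$.

The next lemma is proved in Appendix B.

**Lemma 2.1.**

1. $H$ is real analytic in $(m,\beta,h,1/d)\in(-1,1)\times\mathbb R^2\times[0,\frac13]$. It satisfies $\partial_\beta H=t$, $\partial_\beta^2H=v$ and $|H'(m)-h+\tanh^{-1}m|\le p|\beta|$. For finite $d$,
$$H''(m)=\frac{\kappa\lambda(m)-1}{(1-m^2)(1+(p-1)\lambda(m))}, \tag{2.4}$$
and the denominator is positive.
2. For $\eta\in\Theta$, $H$ has $K\in\{1,2,3\}$ global maximizers $m_1<\dots<m_K$. If $K=3$, then $p$ is even, $h=0$, $m_2=0$ and $m_1=-m_3$. If $H''$ vanishes at a global maximizer $m_*$, then $K=1$, $m_*\ne0$, $H^{(3)}(m_*)=0$ and $H^{(4)}(m_*)<0$.
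3. There are $\check\beta_d,\check h_d>0$ such that the special points are $(\check\beta_d,\check h_d)$ and, for even $p$, also $(\check\beta_d,-\check h_d)$. For every $\beta>\check\beta_d$, some point $(\beta,h)$ is critical.
4. If $\eta\in\Theta$, $d<\infty$, and either $p$ is even or $h\ge0$, then $0\le\kappa\lambda(m_k)\le1$ for all $k$.

**Definition 2.** The pair $(\eta,d)$ is *admissible* if $p$ is even, or $h\ge0$, or $d\ge d_0(p,\eta)$, where $d_0$ is the finite constant chosen in the proof of Lemma A.4. In particular, $(\eta,\infty)$ is always admissible.

**Standing assumptions.** The degrees satisfy $d_N\to d\in\{3,4,\dots,\infty\}$, the true parameters satisfy $\eta_N=(\beta_N,h_N)\to\eta$ in $\Theta$, and $(\eta,d)$ is admissible. Write $H=H_{\eta,d}$ and $H_N=H_{\eta_N,d_N}$, and likewise $t$ and $t_N$. We assume that each $m_k$ is a limit of global maximizers $m_{k,N}$ of $H_N$, and that $\eta_N$ is special for $d_N$ if $\eta$ is special for $d$.

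The last two conditions say that the parameter follows the phase diagram as it moves with $d_N$. They hold automatically if $\eta$ is regular, and also in the main case $d_N\equiv d$, $\eta_N\equiv\eta$.

Put $\lambda_k=\lambda(m_k)$, $z_k=(t(m_k),m_k)$ and $z_{k,N}=(t_N(m_{k,N}),m_{k,N})$. When $\eta$ is not special, let
$$\Sigma_k=\begin{pmatrix}v(m_k)&0\\0&0\end{pmatrix}-\frac1{H''(m_k)}\begin{pmatrix}t'(m_k)^2&t'(m_k)\\t'(m_k)&1\end{pmatrix}. \tag{2.5}$$

For finite $d$, let $Y_1,Y_2,\dots$ be independent Poisson variables with means $\nu_\ell=\kappa^\ell/(2\ell)$. For $\kappa\lambda^2<1$, define
$$W(\lambda)=\prod_{\ell\ge1}(1+\lambda^\ell)^{Y_\ell}e^{-\nu_\ell\lambda^\ell}.$$
For $d=\infty$, put $W\equiv1$. Appendix A shows that each $W(\lambda_k)$ is well defined and almost surely positive. At a critical point, the *phase weights* are
$$\pi_k\ \propto\ W(\lambda_k)\big[(m_k^2-1)(1+(p-1)\lambda_k)H''(m_k)\big]^{-1/2},\qquad \sum_k\pi_k=1. \tag{2.6}$$
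For $d=\infty$ these are the deterministic weights of [21]. When $K=1$, put $\pi_1=1$.

At a special point, let $U$ have density proportional to $\exp\{H^{(4)}(m_*)y^4/24\}$. Put $\chi(u)=E[Ue^{uU}]/E[e^{uU}]$, which is an increasing bijection of $\mathbb R$. Finally, $N^\pm(0,\tau^2)$ denotes the law of $\pm\tau|Z|$, where $Z$ is standard normal.

All limit laws are conditional on the hypergraph. Precisely, $\xrightarrow{D}$ means that $(\mathcal G_N)$ and $(Y_\ell)$ can be coupled so that, almost surely, the conditional law given $\mathcal G_N$ converges weakly to the stated law. For a deterministic limit law, this is weak convergence in probability.

### 2.2. Marginal ML Estimates

**Theorem 2.1** (Asymptotic distribution of $\hat h_N$).

1. If $\eta$ is regular, then $N^{1/2}(\hat h_N-h_N)\xrightarrow{D}N(0,-H''(m_*))$.
2. If $\eta$ is special, then $N^{3/4}(\hat h_N-h_N)\xrightarrow{D}\chi^{-1}(U)$.
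3. If $\eta$ is critical, then
$$N^{1/2}(\hat h_N-h_N)\xrightarrow{D}\tfrac{\pi_1}2N^-(0,-H''(m_1))+\tfrac{\pi_K}2N^+(0,-H''(m_K))+\big(1-\tfrac{\pi_1+\pi_K}2\big)\delta_0 .$$

**Theorem 2.2** (Asymptotic distribution of $\hat\beta_N$). If $d=\infty$, assume that no $m_k$ is zero. When $\eta$ is not special, put $\tau_k^2=v(m_k)-t'(m_k)^2/H''(m_k)$.

1. If $\eta$ is regular, then $N^{1/2}(\hat\beta_N-\beta_N)\xrightarrow{D}N(0,\tau_1^{-2})$.
2. If $\eta$ is special, then $N^{3/4}(\hat\beta_N-\beta_N)\xrightarrow{D}\chi^{-1}(U)/t'(m_*)$.
3. Suppose $\eta$ is critical. The indices that minimize $t(m_k)$ share a common value $\tau_-$ of $\tau_k$; let $\pi_-$ be their total weight. Define $\tau_+$ and $\pi_+$ in the same way from the indices that maximize $t(m_k)$. Then
$$N^{1/2}(\hat\beta_N-\beta_N)\xrightarrow{D}\tfrac{\pi_-}2N^-(0,\tau_-^{-2})+\tfrac{\pi_+}2N^+(0,\tau_+^{-2})+\big(1-\tfrac{\pi_-+\pi_+}2\big)\delta_0 .$$

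For $d_N\equiv\infty$, these theorems give all the laws in [21] for $\hat h_N$, and all those in which $\hat\beta_N$ is $N^{1/2}$-consistent. The excluded case is the one in which [21] shows that $\hat\beta_N$ is not $N^{1/2}$-consistent. For finite $d$ there is no such exception, because $v>0$.

We next look inside the point mass. Let $\vartheta$ stand for either $\beta$ or $h$. Let $R_N$, $r_k$ and $r_{k,N}$ be the corresponding coordinates of $S_N$, $z_k$ and $z_{k,N}$, and let $\tau_k^2$ be the corresponding diagonal entry of $\Sigma_k$. Cut $[-1,1]$ at the midpoints between consecutive maximizers to obtain intervals $A_1,\dots,A_K$ with $m_k\in A_k$.

**Theorem 2.3** (Resolution of the point mass). Suppose $K=2$, $r_1\ne r_2$ and $\tau_1\tau_2>0$. Relabel the two indices as $-$ and $+$ so that $r_-<r_+$. Put $\Delta=r_+-r_-$ and $\Delta_N=r_{+,N}-r_{-,N}$. The events
$$\mathcal E_-=\{\bar\sigma_N\in A_-,\ R_N>r_{-,N}\},\qquad \mathcal E_+=\{\bar\sigma_N\in A_+,\ R_N<r_{+,N}\}$$
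have limiting probabilities $\pi_-/2$ and $\pi_+/2$, and
$$N\Delta_N(\hat\vartheta_N-\vartheta_N)+\tfrac12\log N\ \Big|\ \mathcal E_-\ \xrightarrow{D}\ \log\frac{\pi_-\tau_-|Z|}{\pi_+\Delta},$$
$$N\Delta_N(\hat\vartheta_N-\vartheta_N)-\tfrac12\log N\ \Big|\ \mathcal E_+\ \xrightarrow{D}\ -\log\frac{\pi_+\tau_+|Z|}{\pi_-\Delta}.$$

These two events account for the entire point mass, whose weight is $1/2$. The mechanism is the logistic crossover between two phases, familiar from finite-size scaling [3].

### 2.3. Joint ML Estimate

In this subsection $\eta_N\equiv\eta$. Each limit statement includes the assertion that $\eta_N^*$ exists and is unique with probability tending to one.

**Theorem 2.4** (Asymptotic distribution of $\eta_N^*$ for fixed degree). Let $d<\infty$.

1. If $\eta$ is regular, then $N^{1/2}(\eta_N^*-\eta)\xrightarrow{D}N(0,\Sigma_1^{-1})$.
2. Suppose $\eta$ is special. Let $V=\frac12t''(m_*)U^2+\sqrt{v(m_*)}\,Z$, with $Z$ independent of $U$, and let $\Psi(u)=\log Ee^{u_1V+u_2U}$. Then
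$$\Big(N^{1/2}(\beta_N^*-\beta),\ N^{3/4}\big\{h_N^*-h+t'(m_*)(\beta_N^*-\beta)\big\}\Big)\xrightarrow{D}(\nabla\Psi)^{-1}(V,U).$$
3. Suppose $\eta$ is critical. Let $\mathcal D_k=\{u\in\mathbb R^2:u\cdot(z_j-z_k)\le0\text{ for all }j\}$, and let $\mathcal L_k$ be the law of
$$\operatorname*{arg\,max}_{u\in\mathcal D_k}\big\{u\cdot\xi-\tfrac12u^\top\Sigma_ku\big\},\qquad \xi\sim N(0,\Sigma_k).$$
Then $N^{1/2}(\eta_N^*-\eta)\xrightarrow{D}\sum_k\pi_k\mathcal L_k$.

At a special point, therefore, neither coordinate of the joint estimate is superefficient, but one linear combination is. At a two-phase critical point, half of the limiting mass lies on the line $u\cdot(z_2-z_1)=0$. Projections of Gaussian vectors onto cones are classical for parameters on the boundary of the parameter space [8]. Here the estimate is unconstrained, and the cones are created by the phase transition.

**Theorem 2.5** (Threshold for joint estimation). Let $d_N\to\infty$, and let $\eta$ be regular for $d=\infty$.

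1. If $d_N=o(N)$, then with $v_\infty=p\{1-m_*^{2p}-pm_*^{2p-2}(1-m_*^2)\}>0$,
$$\sqrt{N/d_N}\,(\eta_N^*-\eta)\xrightarrow{D}v_\infty^{-1/2}\,Z\,(1,-pm_*^{p-1}).$$
2. If $\liminf d_N/N>0$, then every neighborhood of $\eta$ contains a point $\eta'\in\Theta$ such that no estimator is consistent at both $\eta$ and $\eta'$.

In terms of hyperedges, the threshold is $M\asymp N^2$ for every $p$.

### 2.4. Summary of the Phase Diagram

For fixed $d$ and admissible $\eta$, the rates and limits are as follows.

| Point | Marginal estimates | Joint estimate |
|---|---|---|
| Regular | $N^{1/2}$, Gaussian | $N^{1/2}$, Gaussian |
| Special | $N^{3/4}$, quartic family | $N^{1/2}$, with one linear combination at $N^{3/4}$ |
| Critical | $N^{1/2}$, half-normals and a point mass | $N^{1/2}$, Gaussians projected onto cones |

## 3. Proofs of the Main Results

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $\mathcal G_N$. Let $\mathcal M_N=\{-1,-1+2/N,\dots,1\}$, and let $Z_N(\zeta)|_A$ be the partition function at $\zeta\in\mathbb R^2$ restricted to $\bar\sigma_N\in A$. Everything follows from the next expansion, which is proved in Appendix A.

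**Theorem 3.1** (Partition function of a phase). There are functions $W_{k,N}$ of $\mathcal G_N$ such that $(W_{k,N})_{k\le K}$ converges in law to $(W(\lambda_k))_{k\le K}$ and the following holds. For every sufficiently small $\varepsilon>0$ and every deterministic sequence $\zeta_N\to\eta$ in $\mathbb R^2$,
$$Z_N(\zeta_N)\big|_{A_k}=\big(W_{k,N}+o_{\mathbf P}(1)\big)\frac{c_k}{\sqrt N}\sum_{m\in\mathcal M_N,\ |m-m_k|\le\varepsilon}e^{NH_{\zeta_N,d_N}(m)},$$
where $c_k=\{\frac\pi2(1-m_k^2)(1+(p-1)\lambda_k)\}^{-1/2}$.

The factor $W_{k,N}$ does not depend on $\zeta_N$ and has a positive limit, so it cancels in ratios. This yields the fluctuations of the sufficient statistic. For a given $k$, put
$$U_N=\bar\sigma_N-m_{k,N},\qquad V_N=T_N-t_N(m_{k,N})-t_N'(m_{k,N})U_N,\qquad \pi_{k,N}=\mathbb P_{\eta_N}(\bar\sigma_N\in A_k).$$

**Theorem 3.2** (Asymptotic distribution of $S_N$). There is a coupling under which, almost surely, $\pi_{k,N}\to\pi_k$ for all $k$, and the following limits hold under $\mathbb P_{\eta_N}(\,\cdot\mid\bar\sigma_N\in A_k)$. They hold weakly, and the logarithmic moment generating functions converge locally uniformly together with their gradients.

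1. If $\eta$ is not special, then $N^{1/2}(S_N-z_{k,N})\to N(0,\Sigma_k)$.
2. If $\eta$ is special, then $(N^{1/2}V_N,N^{1/4}U_N)\to(V,U)$, with $V$ defined as in Theorem 2.4.
3. If $\eta$ is regular, $d=\infty$ and $d_N=o(N)$, then $(\sqrt{Nd_N}\,V_N,\sqrt N\,U_N)\to N\big(0,\operatorname{diag}(v_\infty,-1/H''(m_*))\big)$.

*Proof.* Let $\delta_N,\epsilon_N\to0$, and set $\zeta_N=\eta_N+\delta_N(1,-t_N'(m_{k,N}))+\epsilon_N(0,1)$. Then $(\zeta_N-\eta_N)\cdot(S_N-z_{k,N})=\delta_NV_N+\epsilon_NU_N$. Apply Theorem 3.1 at $\zeta_N$ and at $\eta_N$. Expand $H$ to second order in $\beta$, and $t_N$ to second order in $m$. This gives
$$\mathbb E_{\eta_N}\big[e^{N(\delta_NV_N+\epsilon_NU_N)}\mid\bar\sigma_N\in A_k\big]=(1+o_{\mathbf P}(1))\frac{\sum_me^{N\{H_N(m)-H_N(m_{k,N})\}+Q_N(m)}}{\sum_me^{N\{H_N(m)-H_N(m_{k,N})\}}}. \tag{3.1}$$
The sums run over $|m-m_k|\le\varepsilon$, and
$$Q_N(m)=N\epsilon_N(m-m_{k,N})+\tfrac12N\delta_N\,t_N''(\tilde m)(m-m_{k,N})^2+\tfrac12N\delta_N^2\,\tilde v(m).$$
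Here $\tilde m$ lies between $m$ and $m_{k,N}$, and $\tilde v$ is (2.3) at degree $d_N$ and an inverse temperature between $\beta_N$ and $\beta_N+\delta_N$.

Let $n=4$ if $\eta$ is special and $n=2$ otherwise. Substitute $m=m_{k,N}+N^{-1/n}y$. By Lemma 2.1, the derivatives of $H_N$ of orders $1,\dots,n-1$ vanish at $m_{k,N}$. Hence $N\{H_N(m)-H_N(m_{k,N})\}\to H^{(n)}(m_k)y^n/n!$ locally uniformly in $y$. For small $\varepsilon$, this quantity is at most $-cy^n$ on the whole range of summation, for some $c>0$.

Fix $u\in\mathbb R^2$. In the three cases we make the following choices, with the limits of $Q_N$ holding locally uniformly in $y$.

1. For $(\delta_N,\epsilon_N)=N^{-1/2}u$, we have $Q_N\to u_2y+\frac12v(m_k)u_1^2$.
2. For $(\delta_N,\epsilon_N)=(N^{-1/2}u_1,N^{-3/4}u_2)$, we have $Q_N\to u_2y+\frac12u_1t''(m_*)y^2+\frac12v(m_*)u_1^2$.
3. For $(\delta_N,\epsilon_N)=(\sqrt{d_N/N}\,u_1,N^{-1/2}u_2)$, we have $Q_N\to u_2y+\frac12v_\infty u_1^2$. Indeed, $d_N\tilde v(m)$ tends to $p$ times the minimum in (2.3) computed under $\rho_{m_*}^{\otimes p}$, which is $v_\infty$.

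In the first and third cases $|Q_N|\le C(1+|y|)+o(1)y^2$, and in the second $|Q_N|\le C(1+y^2)$. By dominated convergence, the ratio of Riemann sums in (3.1) tends to the corresponding ratio of integrals. These are the asserted moment generating functions. In the first case we also use $S_N-z_{k,N}=(V_N+t_N'(m_{k,N})U_N,\,U_N)$.

If $\eta$ is not special, the same computation for the denominator gives
$$Z_N(\eta_N)\big|_{A_k}=\frac{W_{k,N}+o_{\mathbf P}(1)}{\sqrt{(m_k^2-1)(1+(p-1)\lambda_k)H''(m_k)}}\;e^{N\max H_N}. \tag{3.2}$$
Thus $(\pi_{k,N})_k$ converges in law to $(\pi_k)_k$.

Apply the Skorokhod representation theorem to these weights together with the countably many quantities (3.1) with rational $u$. Since $\mathcal G_N$ takes finitely many values, it can then be sampled conditionally on them. Differentiable convex functions that converge on a dense set to a finite differentiable function converge locally uniformly, together with their gradients. Finally, convergence of moment generating functions implies weak convergence. ∎

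From now on we fix a realization of this coupling.

### 3.1. Proofs of Theorems 2.1 and 2.2

Use the notation $\vartheta,R_N,r_k,\tau_k$ introduced before Theorem 2.3. Let $g_N(\delta)$ be the mean of $R_N$ when $\vartheta_N$ is replaced by $\vartheta_N+\delta$. The log-likelihood is concave in $\delta$, with derivative $N(R_N-g_N(\delta))$. Therefore
$$\{\hat\vartheta_N-\vartheta_N\le\delta\}=\{R_N\le g_N(\delta)\}. \tag{3.3}$$
By (2.2), $t$ is a strictly increasing function of $x^p$, and $t'(m)\neq0$ for $m\ne0$. In particular, under the hypotheses of the theorems, the limit laws of $R_N$ below are non-degenerate.

*Regular and critical points.* A tie $r_j=r_k$ with $j\ne k$ requires that $\vartheta=\beta$, $p$ is even and $m_j=-m_k$. For even $p$ we have $H_N(m)-H_N(-m)=2h_Nm$, so global maximizers of both signs force $h_N=0$. By symmetry, tied indices then satisfy $\tau_j=\tau_k$, and $r_{j,N}=r_{k,N}$ for large $N$. We may therefore define $r_{\pm,N}$, $\tau_\pm$ and the total weights $\pi_\pm$ from the indices with the largest and the smallest $r_k$.

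By Theorem 3.2(1), uniformly for bounded $u$,
$$g_N(u/\sqrt N)=\sum_k\pi_{k,N}(u)\Big\{r_{k,N}+\frac{u\tau_k^2+o(1)}{\sqrt N}\Big\},\qquad \pi_{k,N}(u)\propto\pi_{k,N}\,e^{\sqrt Nur_{k,N}+u^2\tau_k^2/2+o(1)}. \tag{3.4}$$
Here $\pi_{k,N}(u)$ is the probability of $\{\bar\sigma_N\in A_k\}$ under the perturbed parameter.

Fix $u>0$. The indices with non-maximal $r_k$ have weight $O(e^{-c\sqrt N})$ in (3.4), so
$$g_N(u/\sqrt N)=r_{+,N}+(u\tau_+^2+o(1))/\sqrt N.$$
Conditioning on each $A_k$ in (3.3) gives
$$\mathbb P_{\eta_N}\big(\sqrt N(\hat\vartheta_N-\vartheta_N)>u\big)\to\pi_+P(Z>u\tau_+).$$
In the same way, for $u<0$,
$$\mathbb P_{\eta_N}\big(\sqrt N(\hat\vartheta_N-\vartheta_N)\le u\big)\to\pi_-P(Z\le u\tau_-).$$
These two limits identify the stated mixtures. At a regular point $\pi_\pm=1$ and $\tau_-=\tau_+$, so the mixture is normal.

*Special points.* Let $b=1$ for $\vartheta=h$, and $b=t'(m_*)\ne0$ for $\vartheta=\beta$. By the locally uniform convergence in Theorem 3.2(2), $N^{1/4}(R_N-r_{1,N})$ converges to $bU$, together with its logarithmic moment generating function and the derivative of that function. Hence
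$$N^{1/4}\{g_N(N^{-3/4}u)-r_{1,N}\}\to b\chi(bu).$$
By (3.3), the distribution function of $N^{3/4}(\hat\vartheta_N-\vartheta_N)$ at $u$ tends to $P(bU\le b\chi(bu))=P(\chi^{-1}(U)/b\le u)$. ∎

### 3.2. Proof of Theorem 2.3

By Theorem 3.2(1), $\mathbb P_{\eta_N}(\mathcal E_\pm)\to\pi_\pm/2$. Given $\mathcal E_-$, the variable $\sqrt N(R_N-r_{-,N})$ converges to $\tau_-|Z|$.

Fix $y\in\mathbb R$, and take $u=(y-\frac12\log N)/(\sqrt N\Delta_N)$ in (3.4). Then $u\to0$ and $\pi_{+,N}(u)=N^{-1/2}(e^y\pi_+/\pi_-+o(1))$. It follows that
$$\sqrt N\{g_N(u/\sqrt N)-r_{-,N}\}\to\Delta e^y\pi_+/\pi_- .$$
By (3.3),
$$\mathbb P_{\eta_N}\Big(N\Delta_N(\hat\vartheta_N-\vartheta_N)+\tfrac12\log N\le y\ \Big|\ \mathcal E_-\Big)\to P\big(\tau_-|Z|\le\Delta e^y\pi_+/\pi_-\big).$$
This is the first limit. Replacing $(R_N,\vartheta)$ by $(-R_N,-\vartheta)$ gives the second. ∎

### 3.3. Proofs of Theorems 2.4 and 2.5

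We use the following form of the standard argmax argument for concave functions.

**Lemma 3.3.** Let $\mathcal D\subseteq\mathbb R^2$ be closed and convex with nonempty interior. Let $g:\mathbb R^2\to\mathbb R$ be strictly concave, with $g(u)\to-\infty$ as $|u|\to\infty$. Suppose that finite concave functions $\ell_N$ satisfy:

- $\ell_N\le g+o(1)$ locally uniformly;
- $\ell_N\to g$ pointwise on the interior of $\mathcal D$;
- $\ell_N\to-\infty$ uniformly on compact subsets of $\mathcal D^c$.

Then $\ell_N$ has maximizers for large $N$, and all of them converge to $u_*=\operatorname{arg\,max}_{\mathcal D}g$.

*Proof.* Let $\mathcal C$ be a circle centered at $u_*$. By compactness,
$$\limsup_N\max_{\mathcal C}\ell_N\le\sup_{\mathcal C\cap\mathcal D}g<g(u_*).$$
Choose an interior point $u_0$ of $\mathcal D$, inside the circle, with $g(u_0)>\sup_{\mathcal C\cap\mathcal D}g$. For large $N$ we have $\ell_N(u_0)>\max_{\mathcal C}\ell_N$. By concavity, $\ell_N<\ell_N(u_0)$ outside the circle. Since the radius is arbitrary, the lemma follows. ∎

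Along any line, the log-likelihood of (1.1) is either strictly concave or affine. So a nonempty bounded set of maximizers is a single point.

*Proof of Theorem 2.4.* Suppose first that $\eta$ is not special. Condition on $\bar\sigma_N\in A_k$, and put $\xi_N=\sqrt N(S_N-z_k)$. Up to an additive constant, the log-likelihood at $\eta+u/\sqrt N$ equals
$$\ell_N(u)=u\cdot\xi_N-\log\sum_j\frac{\pi_{j,N}}{\pi_{k,N}}\exp\Big\{\sqrt N\,u\cdot(z_j-z_k)+\tfrac12u^\top\Sigma_ju+o(1)\Big\},$$
locally uniformly in $u$.

The matrix $\Sigma_k$ is positive definite because $v>0$. The cone $\mathcal D_k$ is the whole plane if $K=1$ and a half-plane if $K=2$. If $K=3$, then $t(m_1)=t(m_3)>t(m_2)$, so $z_1,z_2,z_3$ are not collinear and $\mathcal D_k$ again has nonempty interior.

For any deterministic sequence $\xi_N\to\xi$, Lemma 3.3 now applies with $\mathcal D=\mathcal D_k$ and $g(u)=u\cdot\xi-\frac12u^\top\Sigma_ku$. The extended continuous mapping theorem and Theorem 3.2(1) give the conditional limit $\mathcal L_k$. Summing over $k$ proves parts 1 and 3.

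Suppose now that $\eta$ is special. In the coordinates $u$ of part 2, the log-likelihood is $u\cdot\xi_N-\Psi(u)+o(1)$, where $\xi_N=(N^{1/2}V_N,N^{1/4}U_N)$. Since $v(m_*)>0$, the vector $(V,U)$ has support $\mathbb R^2$. Hence $\Psi$ is strictly convex and superlinear, and $\nabla\Psi$ is a bijection of $\mathbb R^2$. Lemma 3.3 with $\mathcal D=\mathbb R^2$ completes the proof. ∎

*Proof of Theorem 2.5.* For part 1, repeat the last argument with Theorem 3.2(3). It gives
$$\Big(\sqrt{N/d_N}\,(\beta_N^*-\beta),\ \sqrt N\big\{h_N^*-h+t_N'(m_{1,N})(\beta_N^*-\beta)\big\}\Big)\xrightarrow{D}N\big(0,\operatorname{diag}(1/v_\infty,-H''(m_*))\big).$$
The claim follows because $d_N\to\infty$ and $t_N'(m_{1,N})\to pm_*^{p-1}$.

For part 2, put $\eta^y=\eta+y(1,-pm_*^{p-1})$. Regularity gives $H(m)\le H(m_*)-c(m-m_*)^2$ for all $m$. Also, $H_{\eta^y,\infty}(m)-H(m)$ is a constant plus $O(y(m-m_*)^2)$. Thus for small $y\ge0$, the point $\eta^y$ is regular with the same maximizer $m_*$.

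By Lemma 2.1(1), $\max H_{\eta^y,d_N}=H_{\eta^y,\infty}(m_*)+O(1/d_N)$. Since $N/d_N$ is bounded, (3.2) gives
$$\log Z_N(\eta^y)=NH_{\eta^y,\infty}(m_*)+O(1)$$
with $\mathbf P$-probability tending to one, with a deterministic bound on the error. The main term is affine in $y$. Consequently, for small fixed $y>0$, the Hellinger affinity
$$\sum_\sigma\sqrt{\mathbb P_\eta(\sigma)\mathbb P_{\eta^{2y}}(\sigma)}=\frac{Z_N(\eta^y)}{\sqrt{Z_N(\eta)Z_N(\eta^{2y})}}$$
exceeds a positive constant with probability tending to one. The total variation distance between the two laws is then bounded away from one. So there is no consistent test between $\eta$ and $\eta^{2y}$, and hence no estimator is consistent at both. ∎

## 4. Constructing Joint Confidence Regions

Let $d<\infty$. For a non-special $\zeta\in\Theta$, compute $z_k(\zeta)$ and $\Sigma_k(\zeta)$ from (2.1)–(2.5), and set
$$\mathcal Q_N(\zeta)=\min_k\,N\,(S_N-z_k(\zeta))^\top\Sigma_k(\zeta)^{-1}(S_N-z_k(\zeta)).$$
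Let the confidence region consist of all $\zeta$ with $\mathcal Q_N(\zeta)\le-2\log\alpha$, together with the one or two special points.

Suppose the true point $\eta$ is regular or critical, and condition on $\bar\sigma_N\in A_k$. By Theorem 3.2(1), the $k$-th term in $\mathcal Q_N(\eta)$ converges to a chi-squared law with two degrees of freedom, while the other terms diverge. The coverage therefore tends to exactly $1-\alpha$ at each admissible regular or critical point, and it equals one at special points. This statement is pointwise in $\eta$. The region requires neither the partition function nor the cycle counts.

## Appendix A. Proof of Theorem 3.1

When $d_N=\infty$ the model is deterministic, (A.3) below is Stirling's formula, and the variable $X_N$ in (A.4) equals one. We therefore take $d_N<\infty$ in Sections A.1–A.4.

### A.1. The First Moment

Let $\mathcal S$ be a finite alphabet and let $\psi:\mathcal S^p\to\mathbb R$ be symmetric. For a law $\rho$ on $\mathcal S$, define
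$$G(\rho,J)=\max\big\{JE_\mu\psi-D(\mu\|\rho^{\otimes p}):\ \text{all marginals of $\mu$ equal }\rho\big\}.$$
The objective equals $JE_\mu\psi+\operatorname{Ent}(\mu)-p\operatorname{Ent}(\rho)$, so $G$ is upper semicontinuous.

Suppose $\rho>0$; otherwise restrict $\mathcal S$ to the support of $\rho$. The laws $\mu(s)\propto e^{J\psi(s)}\prod_if(s_i)$ with $f>0$ form an exponential family whose statistic is the vector of letter counts. Exactly one of them has marginals $\rho$, and it depends analytically on $(\rho,J)$. It is the maximizer, because at any competitor $\mu'$ the objective is smaller by $D(\mu'\|\mu)$. Hence
$$G(\rho,J)=\log\sum_se^{J\psi(s)}\prod_if(s_i)+p\,E_\rho\log(\rho/f),$$
and the right side is stationary in $f$. In particular, $G(\rho,0)=0$ and $\partial_JG=E_\mu\psi$. It follows that
$$\frac dp\,G(\rho,\beta p/d)=\beta\int_0^1\partial_JG(\rho,y\beta p/d)\,dy \tag{A.1}$$
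is analytic in $(\rho,\beta,1/d)$, with value $\beta E_{\rho^{\otimes p}}\psi$ at $1/d=0$.

Let $P$ be the operator $P\phi(y)=E_\mu[\phi(s_2)\mid s_1=y]$ on the centered functions in $L^2(\rho)$, and put $L=\mathrm{Id}+(p-1)P$. Then $\operatorname{Var}_\mu(\sum_i\phi(s_i))=p\langle\phi,L\phi\rangle$, so $L$ is positive definite. Adding $q\phi$ to $\log f$ multiplies the marginal by $1+qL\phi+O(q^2)$. Thus, along $\rho_q=\rho(1+q\phi)$ with $\phi$ centered, and with $f_q$ the corresponding function,
$$\frac{\partial G}{\partial q}=p\,\langle\phi,\log(\rho_q/f_q)\rangle,\qquad \frac{\partial^2G}{\partial q^2}\Big|_{q=0}=p\,\langle\phi,(\mathrm{Id}-L^{-1})\phi\rangle. \tag{A.2}$$

**Lemma A.1.** If $\omega\in\mathcal S^N$ has empirical distribution $\rho$, then
$$\mathbf E\exp\Big\{J\sum_e\psi(\omega_e)\Big\}=\Xi\,e^{MG(\rho,J)},\qquad\text{where }\ \Xi\le(Nd+1)^{|\mathcal S|}.$$
Moreover, $\Xi=(1+o(1))(\det L)^{-1/2}$ as $M\to\infty$, uniformly for bounded $J$ and for $\rho$ bounded away from zero.

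*Proof.* The letters in the $Nd$ slots have the law $\rho^{\otimes Nd}$, conditioned on the event $\mathcal T$ that their empirical distribution is $\rho$. On $\mathcal T$, the product $\prod_ee^{J\psi(\omega_e)}\rho^{\otimes p}(\omega_e)/\mu(\omega_e)$ equals the constant $e^{MG}$. So the identity holds with
$$\Xi=\mu^{\otimes M}(\mathcal T)\big/\rho^{\otimes Nd}(\mathcal T).$$
By the method of types, the denominator is at least $(Nd+1)^{-|\mathcal S|}$.

For the asymptotics we use the lattice local limit theorem [1, §22] in the following form. Consider $M$ i.i.d. vectors in $\mathbb Z^n$ with a fixed finite support that contains $0$ and the unit vectors. If the mean of their sum is integral, the sum equals it with probability $(1+o(1))(2\pi M)^{-n/2}(\det\mathrm{Cov})^{-1/2}$, where $\mathrm{Cov}$ is the covariance of one vector. The Fourier inversion proof is uniform over laws whose point probabilities are bounded below.

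Apply this to the counts of all letters but one in a hyperedge, under $\mu$ and under $\rho^{\otimes p}$. The ratio of the two covariance determinants is $\det L$. ∎

Write $G_1$ for the case $\mathcal S=\{-1,1\}$, $\psi=\Pi$. Then $H(m)=\frac dpG_1(\rho_m,J)+hm-I(m)$. Lemma A.1 and Stirling's formula give
$$\mathbf E\,Z_N(\zeta)\big|_{\{m\}}=\frac{(1+o(1))\,e^{NH_{\zeta,d}(m)}}{\sqrt{\frac\pi2N(1-m^2)(1+(p-1)\lambda(m))}}, \tag{A.3}$$
uniformly in $d$, in bounded $\zeta$, and in $m\in\mathcal M_N$ bounded away from $\pm1$.

With $w(\sigma)=e^{N\beta T_N(\sigma)}$, define
$$X_N(m,\beta)=\sum_{\bar\sigma_N=m}w(\sigma)\Big/\mathbf E\sum_{\bar\sigma_N=m}w(\sigma). \tag{A.4}$$
This is the ratio of $Z_N(\beta,h)|_{\{m\}}$ to its mean, for every $h$.

### A.2. An Entropy Inequality

In this subsection $d<\infty$, and either $p$ is even or $h\ge0$. Put $b=1-1/d$. For any law $\mu$ on $\{-1,1\}^p$, with marginals $\mu^{(i)}$ that need not be equal, let
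$$\Lambda(\mu)=\operatorname{Ent}(\mu)+JE_\mu\Pi+\sum_{i=1}^p\Big\{\frac hd\,E_\mu s_i-b\operatorname{Ent}(\mu^{(i)})\Big\},\qquad \Lambda_*=\frac pd\,(\max H+\log2).$$
If all marginals equal $\rho_m$, then $\frac dp\Lambda(\mu)\le H(m)+\log2$ by the definition of $G_1$. So $\Lambda(\mu)\le\Lambda_*$ whenever the marginals are equal, the cases $m=\pm1$ following by continuity. The next lemma removes the condition on the marginals.

**Lemma A.2.** Let $\beta>0$. Then $\Lambda(\mu)\le\Lambda_*$ for every $\mu$. If equality holds, the means $E_\mu s_i$ have the same absolute value and a nonnegative product, and $\mu$ has full support if these means lie in $(-1,1)$.

*Proof.* For nonzero functions $f,f_i:\{-1,1\}\to[0,\infty)$, put
$$B(f_1,\dots,f_p)=\sum_se^{J\Pi(s)}\prod_if_i(s_i),\qquad n(f)=\sum_{y=\pm1}\big(f(y)e^{-hy/d}\big)^{1/b}.$$
We first show that
$$n(f)\le1\quad\Longrightarrow\quad \log B(f,\dots,f)\le\Lambda_*. \tag{A.5}$$
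By scaling, we may assume that $f(y)=\rho(y)^be^{hy/d}$ for a law $\rho$. The law $\mu\propto e^{J\Pi}\prod_if(s_i)$ has equal marginals, and
$$\log B(f,\dots,f)=\Lambda(\mu)-bp\,D(\mu^{(1)}\|\rho)\le\Lambda_*.$$

Now let $\mu$ be arbitrary. Put $f_i(y)=\mu^{(i)}(y)^be^{hy/d}$, so that $n(f_i)=1$, and let $\tilde\mu\propto e^{J\Pi}\prod_if_i(s_i)$. Then
$$\Lambda(\mu)=\log B(f_1,\dots,f_p)-D(\mu\|\tilde\mu).$$
Write $F_i=f_i(1)+f_i(-1)$ and $x_i=(f_i(1)-f_i(-1))/F_i$. By Hölder's inequality,
$$B(f_1,\dots,f_p)=\cosh J\,\Big(1+\theta\prod_ix_i\Big)\prod_iF_i\le\prod_i\big\{\cosh J\,(1+\theta|x_i|^p)F_i^p\big\}^{1/p}. \tag{A.6}$$
The $i$-th quantity in braces equals $B(\tilde f_i,\dots,\tilde f_i)$. Here $\tilde f_i=f_i$, unless $p$ is odd and $x_i<0$, in which case $\tilde f_i(y)=f_i(-y)$. In that case $h\ge0$. The reflection moves the larger value of $f_i$ to $y=1$, where the weight $e^{-hy/(bd)}$ is smallest. Thus $n(\tilde f_i)\le1$ in all cases, and (A.5) gives $\Lambda(\mu)\le\Lambda_*$.

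Equality forces $\mu=\tilde\mu$, which proves the claim about the support. It also forces equality in (A.6). Since $\theta>0$, all the $|x_i|$ then equal some $r$, and $\prod_ix_i=r^p$. Therefore
$$E_\mu s_i=\operatorname{sgn}(x_i)\,\frac{r+\theta r^{p-1}}{1+\theta r^p},$$
which proves the claim about the means. ∎

We now pass to pairs of configurations. The following notation is used for all $d$ and $\eta$. Write $G_2$ for the case $\mathcal S=\{-1,1\}^2$, $\psi(s,s')=\Pi(s)+\Pi(s')$. The law of two spins with common mean $m$ and correlation $q$ is
$$\rho_{m,q}(y,y')=\rho_m(y)\rho_m(y')\{1+q\,\phi_m(y)\phi_m(y')\},\qquad \phi_m(y)=\frac{y-m}{\sqrt{1-m^2}}.$$
Define
$$\Gamma(q)=\frac dp\{G_2(\rho_{m,q},J)-2G_1(\rho_m,J)\},\qquad D_m(q)=D(\rho_{m,q}\|\rho_{m,0}).$$

**Lemma A.3.** Let $d<\infty$ and $\beta\ge0$, and suppose that $p$ is even or $h\ge0$. If $m$ is a global maximizer of $H$, then $\Gamma(q)<D_m(q)$ for every feasible $q\ne0$.

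*Proof.* If $\beta=0$, then $\Gamma\equiv0$. Let $\beta>0$, and let $(s,s')$ have the law that attains $G_2(\rho_{m,q},J)$. Set
$$\Lambda_2=\operatorname{Ent}(s,s')+JE[\Pi(s)+\Pi(s')]+\sum_i\Big\{\frac hd\,E(s_i+s_i')-b\operatorname{Ent}(s_i,s_i')\Big\}.$$
Since $H(m)=\max H$, the definitions give $\Gamma(q)-D_m(q)=\frac dp(\Lambda_2-2\Lambda_*)$. By the chain rule for entropy,
$$\Lambda_2=\Lambda(\mathrm{Law}(s))+E\,\Lambda(\mathrm{Law}(s'\mid s))-b\sum_i\big\{\operatorname{Ent}(s_i'\mid s_i)-\operatorname{Ent}(s_i'\mid s)\big\}.$$
Each term in the last sum is nonnegative, so Lemma A.2 gives $\Lambda_2\le2\Lambda_*$.

Suppose equality holds. Then $\mathrm{Law}(s)$ attains $\Lambda_*$, so it has full support. For every value of $s$, the law of $s'$ given $s$ also attains $\Lambda_*$. Moreover, the last sum vanishes, so
$$E[s_i'\mid s]=E[s_i'\mid s_i]=m+q(s_i-m).$$
If $q\ne0$, the right side takes two distinct values. Applying Lemma A.2 at a word $s$ with $s_1\ne s_2$ shows that these values have equal absolute value. They are therefore opposite and nonzero. Flipping one coordinate of $s$ then reverses the sign of $\prod_iE[s_i'\mid s]$. This contradicts Lemma A.2, by which the product is nonnegative for every $s$. ∎

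### A.3. The Second Moment

**Lemma A.4.** Let $(\eta,d)$ be admissible, and let $X_N=X_N(m_N,\beta_N')$, where $m_N\in\mathcal M_N$, $m_N\to m_k$ and $\beta_N'\to\beta$. If $d<\infty$, then $\kappa\lambda_k^2<1$ and $\mathbf EX_N^2\to(1-\kappa\lambda_k^2)^{-1/2}$. If $d=\infty$, then $\mathbf EX_N^2\to1$.

*Proof.* In this proof, $m$, $J$, $\lambda$, $w$ and $\Gamma$ are evaluated at $(m_N,\beta_N',d_N)$. Let $\mathsf p_N(q)$ be the probability that two independent uniform configurations of magnetization $m$ have empirical pair distribution $\rho_{m,q}$. For such a pair $\sigma,\sigma'$, put $\Upsilon_N(q)=\mathbf E[w(\sigma)w(\sigma')]/(\mathbf Ew(\sigma))^2$. Then
$$\mathbf EX_N^2=\sum_q\mathsf p_N(q)\Upsilon_N(q). \tag{A.7}$$
The law $\mathsf p_N$ is a rescaled hypergeometric law, with spacing of order $1/N$, under which $\sqrt Nq$ is asymptotically standard normal. Stirling's formula gives $\mathsf p_N(q)\le(N+1)^2e^{-ND_m(q)}$ for all $q$, and $\mathsf p_N(q)\le CN^{-1/2}e^{-ND_m(q)}$ for small $q$. Also $D_m(q)=q^2/2+O(q^3)$.

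*Step 1: expansion near $q=0$.* At $q=0$ the maximizer in $G_2$ is $\mu_m\otimes\mu_m$. Its operator $P$ has eigenvalues $\lambda,\lambda,\lambda^2$, the last with eigenfunction $\phi_m\otimes\phi_m$. This eigenfunction is orthogonal to every function of the form $g(y)+g(y')$. So (A.2) gives $\Gamma(0)=\Gamma'(0)=0$ and
$$\Gamma''(0)=\frac{d_N(p-1)\lambda^2}{1+(p-1)\lambda^2}.$$
Let $\gamma$ be the limit of $\Gamma''(0)$. If $d=\infty$, then $\lambda=O(1/d_N)$ and $\gamma=0$. If $d<\infty$, then
$$1-\gamma=\frac{1-\kappa\lambda_k^2}{1+(p-1)\lambda_k^2}. \tag{A.8}$$
By Lemma A.1, $\Upsilon_N(q)e^{-N\Gamma(q)}$ is bounded for small $q$. It tends to $(1+(p-1)\lambda_k^2)^{-1/2}$ as $q\to0$ and $N\to\infty$.

*Step 2: we show that $\gamma<1$ and that, for each $\delta>0$, the terms with $|q|\ge\delta$ contribute $o(1)$ to (A.7).*

Suppose first that $d<\infty$, and that $p$ is even or $h\ge0$. Lemma 2.1(4) gives $\kappa\lambda_k^2\le1/\kappa<1$, so $\gamma<1$. By Lemma A.1, each term of (A.7) is at most $N^{O(1)}e^{N(\Gamma(q)-D_m(q))}$. By Lemma A.3, upper semicontinuity and compactness,
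$$\limsup_N\ \sup_{|q|\ge\delta}\,(\Gamma(q)-D_m(q))<0.$$
This proves the claim in the first case.

The remaining case is that of large $d$. By Lemma 2.1(1), the global maximizers for all degrees lie in one compact subinterval of $(-1,1)$. The constants below therefore depend only on $p$ and $\eta$.

By (A.1), $\Gamma$ is analytic in $1/d_N$ and vanishes identically at $1/d_N=0$. Thus $|\Gamma''(q)|\le C_1/d_N$ for $|q|\le q_0$, and on this range $\Upsilon_N(q)\le C_1e^{C_1Nq^2/d_N}$.

For general $q$, consider $F=\sum_e\{\Pi(\sigma_e)+\Pi(\sigma_e')\}$. Exchanging the half-edges in two slots changes $F$ by at most $8$. Expose the slots one at a time. The Azuma–Hoeffding bound gives $\mathbf Ee^{J(F-\mathbf EF)}\le e^{32J^2Nd_N}$, while Jensen's inequality gives $(\mathbf Ew(\sigma))^2\ge e^{J\mathbf EF}$. Hence $\Upsilon_N(q)\le e^{C_2N/d_N}$.

Combining the two ranges gives $\Upsilon_N(q)\le C_3e^{C_3Nq^2/d_N}$ for all $q$. By Pinsker's inequality, $D_m(q)\ge c_0q^2$. Choose
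$$d_0(p,\eta)>\max(C_1,\,2C_3/c_0).$$
For $d\ge d_0$ we then have $\gamma<1$, and each term of (A.7) is at most $C_3(N+1)^2e^{-c_0Nq^2/2}$ for large $N$. This proves the claim in the second case.

*Step 3: summation.* Since $\gamma<1$, there are $c,\delta>0$ such that $\Gamma(q)-D_m(q)\le-cq^2$ for $|q|\le\delta$ and large $N$. Hence the terms with $y/\sqrt N\le|q|\le\delta$ contribute $O(e^{-cy^2})$. On $|q|\le y/\sqrt N$, Step 1 gives, uniformly,
$$\Upsilon_N(q)=(1+(p-1)\lambda_k^2)^{-1/2}e^{\gamma Nq^2/2}+o(1).$$
Letting $N\to\infty$ and then $y\to\infty$, we obtain $\mathbf EX_N^2\to\{(1+(p-1)\lambda_k^2)(1-\gamma)\}^{-1/2}$. By (A.8), this is the stated limit. ∎

### A.4. Conditioning on Short Cycles

Let $d<\infty$. Let $Y_{\ell,N}$ count the cycles with $2\ell$ links in the bipartite multigraph that joins vertices to hyperedges.

**Lemma A.5.** Let $X_N$ be as in Lemma A.4. Any finitely many of the $Y_{\ell,N}$ converge jointly to independent Poisson variables. The means are $\nu_\ell$ under $\mathbf P$, and $\nu_\ell(1+\lambda_k^\ell)$ under $X_N\,d\mathbf P$.

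*Proof.* Cycle counts are invariant under relabeling of the vertices. So instead of tilting by $X_N$, we may fix $\sigma$ with magnetization $m_N$ and tilt by $w(\sigma)/\mathbf Ew(\sigma)$.

By the proof of Lemma A.1, the tilted hypergraph is generated in two stages. First draw the $M$ words from $\mu_{m_N}^{\otimes M}$ conditioned on $\mathcal T$. Then match slots to half-edges uniformly within each of the two spin classes. Since $\mathcal T$ has probability of order $M^{-1/2}$, the empirical law of the words converges to $\mu_{m_k}$ in probability. Condition on a sequence of words along which it converges.

Put $\rho=\rho_{m_k}$ and $\bar P(y,y')=\mu_{m_k}(s_2=y'\mid s_1=y)$. Consider rooted oriented cycles whose vertices have spins $y_1,\dots,y_\ell$, with $y_{\ell+1}=y_1$. The number of ways to choose the vertices and hyperedges, with their ordered pairs of half-edges and slots, is
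$$(1+o(1))\prod_{i=1}^\ell\big\{N\rho(y_i)\,d(d-1)\big\}\big\{Mp(p-1)\,\rho(y_i)\bar P(y_i,y_{i+1})\big\}.$$
Each choice is present with probability $(1+o(1))\prod_i(Nd\rho(y_i))^{-2}$. Sum over the spins, use $Mp=Nd$, and divide by the $2\ell$ rooted orientations. The mean of $Y_{\ell,N}$ tends to $\nu_\ell\operatorname{tr}\bar P^\ell=\nu_\ell(1+\lambda_k^\ell)$.

In a joint factorial moment, the same count factorizes over disjoint cycles. A union of distinct cycles that are not disjoint has $i$ nodes and $j>i$ links. It can be placed in $O(N^i)$ ways, each present with probability $O(N^{-j})$. Such unions therefore contribute $O(1/N)$. Thus all joint factorial moments converge to those of independent Poisson variables. The same computation with $J=0$ proves the statement under $\mathbf P$. ∎

For $\kappa\lambda^2<1$, the partial products of $W(\lambda)$ are the likelihood ratios of Poisson variables with means $\nu_\ell(1+\lambda^\ell)$ against those with means $\nu_\ell$. They form a martingale that is bounded in $L^2$, and
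$$EW(\lambda)^2=\exp\sum_\ell\nu_\ell\lambda^{2\ell}=(1-\kappa\lambda^2)^{-1/2}.$$
Moreover,
$$\log W(\lambda)=\sum_\ell(Y_\ell-\nu_\ell)\log(1+\lambda^\ell)+\sum_\ell\nu_\ell\{\log(1+\lambda^\ell)-\lambda^\ell\}.$$
Both series converge almost surely, because $\sum_\ell\nu_\ell\lambda^{2\ell}<\infty$. So $W(\lambda)>0$.

Let $f$ be a bounded function of finitely many cycle counts. Expanding the square and using Lemmas A.4 and A.5 gives
$$\mathbf E\big(X_N-f(Y_{\cdot,N})\big)^2\to EW(\lambda_k)^2-2E[W(\lambda_k)f(Y)]+Ef(Y)^2=E\big(W(\lambda_k)-f(Y)\big)^2. \tag{A.9}$$
The right side can be made arbitrarily small, and it does not depend on the sequence $(m_N,\beta_N')$.

Define $W_{k,N}=X_N(m,\beta)$, with $m$ a point of $\mathcal M_N$ nearest to $m_k$. By (A.9), $(W_{k,N})_k$ converges in law to $(W(\lambda_k))_k$. By (A.9) and the triangle inequality,
$$\mathbf E\,|X_N(m_N,\beta_N')-W_{k,N}|\to0\qquad\text{whenever }m_N\to m_k\text{ and }\beta_N'\to\beta. \tag{A.10}$$
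If $d=\infty$, then (A.10) holds with $W_{k,N}=1$, directly by Lemma A.4.

### A.5. Completing the Proof of Theorem 3.1

Write $\zeta_N=(\beta_N',h_N')$ and $Z(m)=Z_N(\zeta_N)|_{\{m\}}$. Flipping one spin changes the exponent in (1.1) by at most $2p|\beta_N'|+2|h_N'|\le C$. Counting single flips between adjacent magnetizations gives
$$Z(m-2/N)\ge e^{-C}\,\frac{N(1+m)}{N(1-m)+2}\,Z(m),$$
and a symmetric bound holds for $Z(m+2/N)$. So there is a fixed $\bar m\in(\max_k|m_k|,1)$ such that, for large $N$, $Z(m)$ decreases as $m$ moves from $\pm\bar m$ toward $\pm1$. Each of these two tails is thus at most $N$ times its first term.

On compact subsets of $(-1,1)$, (A.3) applies and $H_{\zeta_N,d_N}\to H$ uniformly. Hence the deterministic weights
$$\omega_N(m)=\frac{\mathbf EZ(m)}{\mathbf E\,Z_N(\zeta_N)|_{A_k}},\qquad m\in A_k\cap\mathcal M_N,$$
put vanishing mass outside every fixed neighborhood of $m_k$. By (A.3),
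$$\mathbf E\,Z_N(\zeta_N)\big|_{A_k}=(1+o(1))\frac{c_k}{\sqrt N}\sum_{|m-m_k|\le\varepsilon}e^{NH_{\zeta_N,d_N}(m)}.$$

Choose $\delta_N\to0$ so slowly that $\omega_N(|m-m_k|>\delta_N)\to0$. Since $X_N$ and $W_{k,N}$ are nonnegative with mean one,
$$\mathbf E\left|\frac{Z_N(\zeta_N)|_{A_k}}{\mathbf E\,Z_N(\zeta_N)|_{A_k}}-W_{k,N}\right|\le2\,\omega_N(|m-m_k|>\delta_N)+\max_{|m-m_k|\le\delta_N}\mathbf E\,|X_N(m,\beta_N')-W_{k,N}|.$$
The last term tends to zero by (A.10), applied to a maximizing sequence. This proves the theorem. ∎

**Remark A.1** (Admissibility cannot be dropped from Theorem 3.1). The theorem implies that $N^{-1}\log Z_N(\eta)\to\max H$ in probability. Take $p=3$, any finite $d\ge3$, and $\eta=(y,-y)$. The function $\Pi(s)-\frac13\sum_is_i$ attains its maximum $\frac43$ exactly on the three words with a single $+1$. The only law on these words with equal marginals is the uniform one. Therefore, as $y\to\infty$,
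$$\max H+\log2=\tfrac43y+a_d+o(1),\qquad a_d=\tfrac d3\log3-(d-1)\big(\log3-\tfrac23\log2\big)<0.$$
So $(\max H+\log2)/y$ approaches $\frac43$ from below. On the other hand, $(Ny)^{-1}\log(2^NZ_N(y,-y))$ is nonincreasing in $y$ for every hypergraph. The formula $N^{-1}\log Z_N\to\max H$ must therefore fail for all large $y$. We make no claim about the ML estimates at inadmissible points.

## Appendix B. Properties of the Function $H$

We prove Lemma 2.1, using only Section A.1.

*Part 1.* Analyticity follows from (A.1), and $\partial_\beta H=\partial_JG_1=t$. Holding $m$ fixed gives $\partial_Ja=-\operatorname{Cov}(\Pi,\sum_is_i)/\operatorname{Var}(\sum_is_i)$ under $\mu_m$. Hence $\partial_Jt$ is the minimum in (2.3), and $\partial_\beta^2H=v$.

For finite $d$, (A.2) gives (2.4), and $1+(p-1)\lambda>0$ because $L$ is positive definite. Together with (2.2), it also gives
$$H'(m)-h+\tanh^{-1}m=d(\tanh^{-1}m-a)=d\tanh^{-1}(\theta x^{p-1}).$$
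The right side is at most $d|J|=p|\beta|$ in absolute value. For $d=\infty$ the bound is immediate. In particular, $H$ attains its maximum in $(-1,1)$.

*Part 2.* The case $\beta=0$ is clear, so let $\beta>0$. The map $m\mapsto x$ is an increasing analytic diffeomorphism of $(-1,1)$ that fixes $0$. For finite $d$, by (2.2) and (2.4), $H''$ is a positive analytic multiple of
$$Q(x)=-1+\kappa\theta x^{p-2}-\kappa\theta x^p+\theta^2x^{2p-2}.$$
By Descartes' rule of signs, $Q$ has at most three positive zeros, counted with multiplicity. One of them exceeds $1$, because $Q(1)=\theta^2-1<0$. For $d=\infty$, the corresponding polynomial is $-1+\beta p(p-1)(x^{p-2}-x^p)$, which has at most two positive zeros.

In both cases, $H''$ has at most two zeros in $(0,1)$, counted with multiplicity, and it is negative at $0$ and near $1$. For even $p$, $H''$ is even. For odd $p$, it is negative on $(-1,0]$.

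If $H''$ vanishes at a maximizer $m_*$, then so does $H^{(3)}$. Thus $m_*\ne0$ is a zero of $H''$ of order exactly two, and $H''\le0$ everywhere. So $H$ is strictly concave, $K=1$ and $H^{(4)}(m_*)<0$.

Otherwise, each maximal interval on which $H''<0$ contains at most one maximizer. There are at most two such intervals for odd $p$, and at most three for even $p$. If $K=3$, there are maximizers of both signs. The identity $H(m)-H(-m)=2hm$ then forces $h=0$, and symmetry gives the rest.

*Part 3.* Let $d<\infty$. For $x\in(0,1)$, the expression for $\lambda$ in (2.2) increases strictly with $\theta$. It tends to $1/(p-1)$ when we let $\theta\to1$ and then $x\to1$. Hence $\max_{0\le x\le1}\kappa\lambda$ increases continuously and strictly with $\beta$, from $0$ to a limit of at least $d-1>1$. It equals $1$ at exactly one value $\check\beta_d$. For $d=\infty$, use $\max_{0\le x\le1}\beta p(p-1)x^{p-2}(1-x^2)$ instead.

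Only at $\check\beta_d$ does $H''$ have a double zero $\check m\in(0,1)$. The field that makes $\check m$ the maximizer is $\check h_d=-H'_{(\check\beta_d,0),d}(\check m)$. It is positive, because this derivative vanishes at $0$ and is strictly decreasing. For even $p$, reflection gives the second special point.

Now let $\beta>\check\beta_d$. If the maximizer were unique for every $h$, it would depend continuously on $h$, and by Part 1 it would take every value in $(-1,1)$. This would force $H''\le0$ everywhere, which is false. So some $(\beta,h)$ is critical.

*Part 4.* Since $H''(m_k)\le0$, (2.4) gives $\kappa\lambda(m_k)\le1$. For even $p$, $\lambda\ge0$ by (2.2). For odd $p$ and $h\ge0$, we have $H'(0)=h\ge0$ and $H''<0$ on $(-1,0]$. Hence $m_k\ge0$, and again $\lambda(m_k)\ge0$. ∎
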